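# Parallel Integer Sort: Tight Work–Span Bounds for Race-Free Algorithms of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical parallel integer sorts often give up some parallelism to avoid races. DovetailSort (Dong, Dhulipala, Gu, and Sun, PPoPP 2024) sorts $n$ keys from a range of size $r$ without races, in $O(n\sqrt{\log r})$ work and $\tilde O(2^{\sqrt{\log r}})$ span. Its work is linear on some inputs with many duplicates. We determine how far these bounds can be improved, for $r=n^{\Theta(1)}$, by race-free algorithms of *constant width*. This means that each branch and each write address depends on $O(1)$ keys, given the earlier branch outcomes and write addresses. The class contains DovetailSort and the standard counting, radix, and comparison sorts.

For span $T\ge\log^3 n$, memory $nT^{O(1)}$, and independent keys from any distribution $\mu$, the optimal expected work in this class is
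$$\Theta\left(n+\frac{nH}{\log T}\right),\qquad H=\mathbb E_{v\sim\mu}\log\min\{n,1/\mu(v)\}.$$
Hence DovetailSort is optimal in the class on uniform keys. On some inputs with duplicates it loses a factor of $\Theta(\sqrt{\log r})$, which a new stable algorithm removes. With linear memory, the lower bound still holds if $\Theta(n/(T\log^2 n))$ writes may collide. For $T=n^{o(1)}$, this allowance is tight up to an $O(\log^3 n)$ factor on a synchronous machine.

## 1 Introduction

The ***integer sort*** problem is to order $n$ records by keys in $[r]=\{0,\dots,r-1\}$. For $r=n^{O(1)}$, sequential radix sort takes linear time, because one write to a key-dependent address processes $\log n$ bits of a key. In parallel, such writes may collide. Practical algorithms therefore use short digits and private counters.

Dong, Dhulipala, Gu, and Sun [6] analyzed these algorithms and designed DovetailSort (DTSort), which is stable and race-free and exploits duplicate keys. Their results raise two questions.

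***The Challenge of Span.*** They obtain $O(n\sqrt{\log r})$ work in two ways. One has polylogarithmic span, but is unstable and uses concurrent writes [6, Thm. 4.1]. The other is stable and race-free, but has span $\tilde O(2^{\sqrt{\log r}})$ [6, Thms. 4.4 and 4.5]. Could better use of sampling, hashing, comparisons, and counting close this gap without races? The usual counting argument does not say. A write has at least $n$ possible addresses, so counting executions gives only $\Omega(n)$ work.

***The Challenge of Duplicates.*** DTSort has linear work on two families of inputs [6, Thms. 4.6 and 4.7]. The first has exponentially distributed keys with rate at least about $2^{-\sqrt{\log r}}$. The second has at most $c'2^{\sqrt{\log r}}$ distinct keys, for a constant $c'$. Which distributions admit linear work at this span?

***Our Contributions.*** We answer both questions for algorithms of constant ***width*** (Definition 2.1). These algorithms may use randomness, concurrent reads, large tables, and arbitrary functions of keys. The restriction is that each decision depends on only a few keys, given the earlier decisions.

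Our main result is a lower bound (Thm. 4.1). *An algorithm with width $B$, span $T$, and $M$ memory cells needs work at least $n(H-11)/(2B\log\Phi)$ on independent keys, unless more than $n/\Phi$ of its writes collide. Here $\Phi=B^2\lceil\log n\rceil^2MT/n$.* The algorithm may be unstable, may know $\mu$, and may fail with probability $1/2$.

We match this bound with TierSort (Sec. 3), which is stable and race-free and does not know $\mu$. The table lists some consequences. Its last column assumes $r=n^{\Theta(1)}$, constant width, no races, and memory $nT^{O(1)}$.

| Setting | Dong et al. [6] | This paper |
|---|---|---|
| Uniform keys, span $2^{\Theta(\sqrt{\log r})}$ | $O(n\sqrt{\log r})$ work | $\Omega(n\sqrt{\log r})$ work |
| Uniform keys, span $\log^c n$ with $c\ge3$ | $O(n\sqrt{\log r})$ work, with races | $\Theta(n\log n/\log\log n)$ work |
| Linear work at span $2^{\Theta(\sqrt{\log r})}$ | two families of inputs | if and only if $H=O(\sqrt{\log r})$ |

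We also give two examples. The first shows that the work of DTSort jumps from linear to its worst case when the number of distinct keys grows by a constant factor (Thm. 4.10). The second shows that the collision allowance is nearly best possible (Thm. 5.1).

The idea of the lower bound is to hide one key and try to predict the execution from the other $n-1$. A branch reveals at most one bit of the hidden key. A write reveals much more only if its address is hard to predict. We prove that many unpredictable writes force many collisions, as in the birthday problem, however the algorithm has coordinated its threads.

Some restriction on width is necessary. By packing many fields into a word, Han and Shen [11] sort keys in $[n]$ with $O(n\sqrt{\log n})$ work, $O(\log n)$ time, and linear space on an EREW PRAM. We claim no superlinear bound for unrestricted algorithms.

## 2 Preliminaries

**2.1 Notations.** Logarithms are binary. The input keys are $x=(x_1,\dots,x_n)$, and $x_{-i}$ omits key $i$. The random input $X$ has independent coordinates with distribution $\mu$. We consider only keys in the support of $\mu$. We write *whp* for probability $1-O(1/n)$.

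| Symbol | Meaning |
|---|---|
| $W,T,M,B$ | work, span, number of memory cells, width |
| $\ell$ | $\lceil\log n\rceil$ |
| $h(v)$ | $\log\min\{n,1/\mu(v)\}$ |
| $H$ | the truncated entropy $\mathbb E\,h(X_1)$ |
| $n_v$ | the number of records with key $v$ |
| $\hat H(x)$ | the empirical entropy $\frac1n\sum_i\log(n/n_{x_i})$ |

**2.2 Computational Models.** Threads have private registers and share $M\ge n$ memory cells. In each synchronous step, every active thread performs a register operation, a read, a write, a two-way branch, a fork, or a join. The ***work*** is the number of instructions and the ***span*** is the number of steps. We charge at least $n$ work for delivering the output. Random choices come from a ***seed*** that is independent of the input.

A write ***collides*** if another write in the same step has the same address. A fixed priority among threads decides which write succeeds.

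A fork-join program of span $T$ runs in $T$ steps when every instruction executes as early as possible. Instructions in one step are then logically parallel, so every collision is a determinacy race. In particular, a ***race-free*** program has no collisions.

Our algorithms use standard operations on $O(\log n)$-bit words. The lower bound allows any register operations.

**2.3 Traces and Width.** An ***event*** is a branch or a write. The ***outcome*** of a branch is its direction, and the outcome of a write is its address. The ***trace*** $\tau_t(x)$ lists the outcomes of all events in steps $1,\dots,t$. Steps after termination are empty. The trace contains neither written values nor read addresses. For a fixed seed, $\tau_{t-1}(x)$ determines the control flow, and hence which events occur in step $t$.

**Definition 2.1.** An algorithm has ***width*** at most $B$ if the following hold for every seed.

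1. For every possible trace $\tau$ of $t-1$ steps and every event of the next step, some decision tree returns the outcome of that event on all inputs with $\tau_{t-1}(x)=\tau$. The tree adaptively ***probes*** at most $B$ keys, and each probe returns an entire key.
2. The final trace determines the order in which the records are output.

Width can be large if a word packs many keys, or if a value comes from a long chain of key-dependent reads. The definition is useful only together with a memory bound: with $nr$ cells, writing to cell $(i,x_i)$ puts every key in the trace.

**2.4 Counting Sort and DTSort.** The stable parallel counting sort gives each block of records private counters, takes prefix sums, and moves the records. For $n'$ records and $k$ buckets, it is race-free and has $O(n'+k)$ work and memory and $O(k+\log n')$ span [6, Sec. 2.4 and App. B].

DTSort [6, Alg. 2] processes digits of $\gamma=\sqrt{\log r}$ bits, starting with the most significant. A call on at most $2^{2\gamma}$ records uses a comparison sort. A larger call proceeds as follows.

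1. It sorts $\Theta(2^\gamma\log n)$ random samples and keeps every $(\log n)$-th one. Keys kept at least twice are *heavy* and are stored in a hash table.
2. It runs a counting sort with one bucket per heavy key and one bucket per digit value for the other records.
3. It recurses on the digit buckets.
4. It interleaves the buckets using binary searches and block moves.

**Lemma 2.2.** *Comparison sorts, radix sorts built from the counting sort above, and DTSort have width at most 2.*

*Proof.* Call a value *known* if the seed and the trace so far determine it. We maintain that the input index of every stored record or key is known. Copying from a known address preserves this. Each comparison is a branch that probes two keys.

In the counting sort, record $i$ increments a counter whose address depends only on $x_i$. Once this address is in the trace, the record's bucket is known. Thus all counters, prefix sums, and destinations are known.

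The remaining key-dependent accesses of DTSort are its bucket-id tables. Use open addressing for the hash table. One step of a search or insertion for $x_i$ reads a slot determined by $x_i$ and compares its content with $x_i$. The decision tree probes $x_i$ and then the key in that slot, if any. The stored bucket ids are known, so the id returned is a function of $x_i$. ∎

**2.5 Earlier Upper and Lower Bounds.** Trading radix size against parallel time is classical [12]. With concurrent writes, Rajasekaran and Reif [16] sort keys in $[n]$ in linear work and logarithmic time, and Gu et al. [10] obtain these bounds for semisort. With exclusive writes, Albers and Hagerup [2] and Han and Shen [11] save work by word packing. For comparison sorting, entropy bounds go back to Munro and Spira [14]. Agrawal, Gilbert, and Lim [1] achieve $O(n+n\hat H)$ work with $O(\log^2n)$ span.

The closest lower bound in form is due to Boppana [3], following Ragde et al. [15]. It says that element distinctness on a COMMON PRAM with $p\ge n$ processors needs time $\Omega\big(n\log n/(p\log(\frac np\log n+1))\big)$. The proof uses an enormous key range, which Edmonds [8] reduced. These results do not restrict width, but they give no information once the time is at least $\log n$. Decision trees with arbitrary queries on a few keys were studied by Moran, Snir, and Manber [13] and by Boppana [4].

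Our proof builds on an observation of Cook, Dwork, and Reischuk [5]. On an exclusive-write machine, two input changes that send different processors to the same cell must interact. Lemma 4.3 is a distributional version of this observation that tolerates collisions. It uses the rectangle argument of communication complexity.

## 3 The TierSort Algorithm

TierSort uses the sampling of [16, 10] and the dovetailing of [6]. DTSort distinguishes only heavy and light keys in each call, whereas TierSort separates all frequency scales at once. Frequent keys receive short labels, as in universal coding [9], and a record pays only for the digits of its label.

Assume $r\le n^{O(1)}$. The radix $b$ is a power of two with $2\le b\le n^{1/3}$.

### 3.1 Step 1: Sampling

Draw $m=\lceil n^{1/3}\rceil$ records uniformly with replacement. Branch on every bit of every sampled key, which makes the samples known. A key is ***heavy*** if it was sampled, and ***light*** otherwise.

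Let $c_v$ be the number of samples equal to $v$. Give the heavy keys labels $\rho(v)=1,2,\dots$ in order of nonincreasing $c_v$. Then $\rho(v)\le m/c_v$. Binary radix sorts and prefix sums compute the labels in $O(m\log n)$ work and $O(\log^2n)$ span.

Store the labels in a trie with fan-out $2^{\lceil\log m\rceil}$. It has constant depth and $O(n^{2/3})$ cells. To build it without races, number the distinct prefixes of the sorted heavy keys by prefix sums. The first key with each prefix writes the pointer to that prefix's node.

### 3.2 Step 2: Distributing

The ***tier*** of a heavy record is the number of base-$b$ digits in its label. Light records have tier 0. One stable counting sort separates the $O(\log n)$ tiers.

### 3.3 Step 3: Sorting the Tiers

Process the tiers in parallel by least-significant-digit radix sort in base $b$. Tier $k\ge1$ is sorted by label in $k$ passes. Tier 0 is sorted by key in $\lceil\log_b r\rceil$ passes. The records of each heavy key now form one run, in input order.

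### 3.4 Step 4: Dovetail Merging

The first and last records of each heavy run write their positions into a table indexed by label. Binary search each heavy key in tier 0, which cuts that tier into at most $m+1$ pieces. A prefix sum over the pieces and heavy runs, in key order, gives their final positions. Copy them all to the output in parallel. This step has $O(n)$ work and $O(\log n)$ span.

## 4 The Theory of Bounded-Width Sorting

We first prove the lower bound. We then show that TierSort matches it, and apply both results to DTSort.

### 4.1 The Analysis of General Algorithms

**Theorem 4.1.** *Let $n\ge2^{12}$, and draw the keys independently from any distribution $\mu$ on $[r]$. Consider a randomized algorithm of width at most $B\ge1$ with $M\ge n$ cells. For an integer $T\ge1$, let*
$$\Phi=\frac{B^2\ell^2MT}{n}.$$
*Suppose that, with probability at least $1/2$ over the keys and the seed, the algorithm sorts correctly within $T$ steps and $W$ work, and at most $n/\Phi$ of its writes collide. Then*
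$$W\ \ge\ \frac{n(H-11)}{2B\log\Phi}.$$

Fix a seed for which the success probability is at least $1/2$, and fix the decision trees of Definition 2.1. An event *probes $i$* on input $x$ if its tree probes $x_i$. Call an input ***good*** if the algorithm succeeds on it within all the stated bounds. Set
$$Q=n/\Phi,\qquad K=6\Phi,\qquad J=K\ell.$$

The ***view*** of key $i$ at step $t$ is $V_{i,t}(x)=(x_{-i},\tau_{t-1}(x))$. The view determines which events of steps $1,\dots,t$ probe $i$, and it determines the outcomes of all the others. To see this, run each tree on $x_{-i}$ until it halts or asks for $x_i$.

Two distinct keys are ***linked*** by step $t$ if some event of steps $1,\dots,t$ probes both. Our first lemma says that unlinked keys can be varied independently.

**Lemma 4.2.** *Fix $i\ne j$, the values $z$ of the other keys, and a possible trace $\tau$ of $t-1$ steps. The pairs $(x_i,x_j)$ that produce $\tau$ and leave $i,j$ unlinked by step $t$ form a product set $U\times U'$. The events of steps $1,\dots,t$ split into three classes that are fixed throughout this set:*

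- *Class $0$ probes neither key and has constant outcomes.*
- *Class $i$ probes $i$ but not $j$, and its outcomes depend only on $x_i$.*
- *Class $j$ probes $j$ but not $i$, and its outcomes depend only on $x_j$.*

*Proof.* The trace $\tau$ fixes the trees of steps $1,\dots,t$. Run each tree on $z$, and classify it by whether it halts, first asks for $x_i$, or first asks for $x_j$. By induction on steps, an input produces $\tau$ exactly when every tree of steps $1,\dots,t-1$ returns the outcome recorded in $\tau$.

Thus a class-$i$ tree must not go on to ask for $x_j$, and must return the recorded outcome if it precedes step $t$. This is a condition on $x_i$ alone. Likewise, class-$j$ trees impose conditions on $x_j$ alone, and class-$0$ trees on neither. ∎

We next define unpredictable writes. For $t\le T$ and a cell $a$, key $i$ ***owns*** $(t,a)$ on an input, good or not, if:

- **(O1)** exactly one write of step $t$ has address $a$, and this write probes $i$;
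- **(O2)** at most $\ell$ events of steps $1,\dots,t$ probe $i$; and
- **(O3)** at most $Q$ writes of steps $1,\dots,t$ collide.

Define
$$p_{i,t,a}(x)=\Pr\big[\,i\text{ owns }(t,a)\text{ on }X\ \big|\ V_{i,t}(X)=V_{i,t}(x)\big].$$
A ***surprise*** on $x$ is a triple $(i,t,a)$ such that $i$ owns $(t,a)$ and $p_{i,t,a}(x)<1/K$. Let $N(x)$ be the number of surprises, and let $Z=\mathbb E\,N(X)$.

**Lemma 4.3.** $Z\le 3B\ell MT/K+B\sqrt{(Q+2\ell)MT}$.

*Proof.* Fix $(t,a)$. Write $p_i=p_{i,t,a}$, and let "linked" mean linked by step $t$. For each input, put
$$I=\{i:0<p_i<1/K\},\qquad L_{t,a}=\sum_{i\in I}p_i .$$
Since $p_i$ is a function of the view, $Z=\sum_{t,a}\mathbb E\,L_{t,a}$. We bound the second moment of $L=L_{t,a}$.

*Removing linked pairs.* For $j\ne i$, define
$$s_{ij}=\Pr[\,i\text{ owns }(t,a)\text{ and }i,j\text{ are linked}\mid V_{i,t}],\qquad g_{ij}=p_i-s_{ij}.$$
By (O2), an owner is linked to at most $(B-1)\ell$ keys. Hence $\sum_{j\ne i}s_{ij}\le B\ell p_i$.

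The view determines whether (O2) holds, so (O2) holds on the actual input for every $i\in I$. For such an $i$, at most $B\ell$ indices $j$ are equal or linked to $i$. These pairs contribute at most $B\ell L/K$ to $L^2=\sum_{i,j\in I}p_ip_j$. For every other pair in $I$,
$$p_ip_j=g_{ij}g_{ji}+g_{ij}s_{ji}+s_{ij}p_j\le g_{ij}g_{ji}+\frac{s_{ij}+s_{ji}}K .$$
Summing over ordered pairs gives
$$L^2\le\frac{3B\ell}{K}L+\sum_{i\ne j}\mathbf 1[i,j\text{ unlinked}]\,g_{ij}g_{ji}.\tag{1}$$

*Unlinked pairs collide.* Let $\mathcal C^{t,a}_{ij}$ be the set of inputs with the following two properties. Exactly two writes of step $t$ have address $a$, one probing $i$ and the other probing $j$. At most $Q+2\ell$ writes of steps $1,\dots,t$ collide. We claim that
$$\mathbb E\big[\mathbf 1[i,j\text{ unlinked}]\,g_{ij}g_{ji}\big]\le\Pr[X\in\mathcal C^{t,a}_{ij}].\tag{2}$$

Partition the inputs on which $i,j$ are unlinked by $(z,\tau)$, as in Lemma 4.2. Consider a nonempty part $U\times U'$. Let $P$ be the set of $v\in U$ such that $i$ owns $(t,a)$ at $(v,u)$ for some $u\in U'$. Define $P'\subseteq U'$ in the same way for $j$.

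At any point of $U\times U'$, conditioning on $V_{i,t}$ restricts $X_i$ to a superset of $U$. Every value of $X_i$ counted by $g_{ij}$ lies in $P$. Therefore $g_{ij}\le\mu(P)/\mu(U)$, and similarly $g_{ji}\le\mu(P')/\mu(U')$. The part thus contributes at most $\Pr[z]\,\mu(P)\mu(P')$ to the left side of (2). It remains to show that every $(v,u)\in P\times P'$ lies in $\mathcal C^{t,a}_{ij}$.

Choose $u^*\in U'$ such that $i$ owns $(t,a)$ at $(v,u^*)$. On that input, exactly one class-$i$ write and no class-$0$ write goes to $a$ in step $t$. The outcomes of these classes are the same at $(v,u)$. Symmetrically, exactly one class-$j$ write goes to $a$ in step $t$ at $(v,u)$. This gives the first property.

At $(v,u^*)$, at most $Q$ writes of steps $1,\dots,t$ collide. Changing $u^*$ to $u$ moves only class-$j$ writes. There are at most $\ell$ of them, by (O2) for $j$. Moving one write adds at most two colliding writes. This gives the second property and proves (2).

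*Counting collisions.* Fix an input, and consider the pairs $(t,a)$ for which it lies in some $\mathcal C^{t,a}_{ij}$. Each pair accounts for two colliding writes. The collision bound at the latest such $t$ shows that there are at most $(Q+2\ell)/2$ pairs. Each pair admits at most $2B^2$ ordered choices of $(i,j)$. Hence
$$\sum_{t,a}\sum_{i\ne j}\Pr[X\in\mathcal C^{t,a}_{ij}]\le B^2(Q+2\ell).$$
By Cauchy–Schwarz, (1), and (2),
$$\frac{Z^2}{MT}\le\sum_{t,a}\mathbb E\,L_{t,a}^2\le\frac{3B\ell}{K}Z+B^2(Q+2\ell).$$
The lemma follows, since $Z^2\le\alpha Z+\beta$ implies $Z\le\alpha+\sqrt\beta$ for $\alpha,\beta\ge0$. ∎

We now show that a key without surprises is revealed slowly. For a good input $x$, let $d_i$ be the number of events that probe $i$. Then $\sum_i d_i\le BW$. Let $R_i$ be the set of values $v$ such that replacing $x_i$ by $v$ gives a good input with the same final trace. Note that $x_i\in R_i$.

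Call key $i$ ***ordinary*** on a good input if $d_i\le\ell$, no colliding write probes $i$, and $i$ has no surprise. Put $Y_i=J^{-d_i}/\mu(R_i)$ if the input is good and $i$ is ordinary, and $Y_i=0$ otherwise.

**Lemma 4.4.** $\mathbb E\,Y_i\le1$ *for every $i$.*

*Proof.* Fix $x_{-i}$, and guess the trace one step at a time. The guesses before step $t$ specify a view. The view gives the outcomes of the events that do not probe $i$. It also gives the list
$$\Lambda=\{a:p_{i,t,a}\ge1/K\}.$$
A key owns at most $\ell$ cells in a step, so $\sum_ap_{i,t,a}\le\ell$ and $|\Lambda|\le J$. Guess each branch that probes $i$ by a fair coin. Guess each write that probes $i$ uniformly from $\Lambda$. Give up if the view is impossible or a required list is empty.

Suppose that $i$ is ordinary on a good input extending $x_{-i}$, with trace $\tau$. Every write that probes $i$ satisfies (O1)–(O3) and is not a surprise, so its address is on the list. The procedure therefore produces $\tau$ with probability at least $J^{-d_i}$. It follows that $\sum_\tau J^{-d_i}\le1$, where the sum is over the distinct such traces.

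Both $d_i$ and $R_i$ are determined by $x_{-i}$ and $\tau$. The values of $x_i$ that produce $\tau$ and have $Y_i>0$ lie in $R_i$. They thus contribute at most $J^{-d_i}$ to $\mathbb E[Y_i\mid X_{-i}=x_{-i}]$. Summing over $\tau$ proves the lemma. ∎

The last lemma is the only place where we use correctness.

**Lemma 4.5.** *On a good input, the numbers $\delta_i=\mu(R_i\setminus\{x_i\})$ satisfy $\sum_i\delta_i\le2$.*

*Proof.* Fix a value $v$. Suppose that $v\in R_i$ and $v>x_i$. The output order is unchanged and still sorted when $x_i$ is replaced by $v$. Hence $i$ is the last record in that order whose key is less than $v$. Similarly, if $v\in R_i$ and $v<x_i$, then $i$ is the first record whose key exceeds $v$. So $v$ lies in at most two of the sets $R_i\setminus\{x_i\}$. ∎

We can now combine the lemmas.

*Proof of Thm. 4.1.* Consider a good input. Since $2^{-h(x_i)}=\max\{\mu(x_i),1/n\}$, we have
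$$\mu(R_i)=\mu(x_i)+\delta_i\le2^{-h(x_i)}(1+n\delta_i).$$
For an ordinary key, this and $\log Y_i\le Y_i$ give
$$h(x_i)\le d_i\log J+Y_i+\log(1+n\delta_i).$$
By concavity and Lemma 4.5, $\sum_i\log(1+n\delta_i)\le n\log3\le2n$.

At most $BW/\ell+BQ+N$ keys are not ordinary, and each has $h(x_i)\le\ell$. Therefore
$$\sum_ih(x_i)\le BW\log(2J)+\sum_iY_i+2n+\ell BQ+\ell N.\tag{3}$$

Take expectations conditioned on a good input. The conditioning at most doubles the expectation of a nonnegative variable. So $\sum_iY_i$ contributes at most $2n$, and $N$ contributes at most $2Z$. The sum $\sum_ih(X_i)$ has mean $nH$ and standard deviation at most $\frac12\sqrt n\log n$. Its conditional mean is therefore at least $nH-\sqrt n\log n\ge nH-n$. We obtain
$$nH\le BW\log(2J)+5n+\ell BQ+2\ell Z.\tag{4}$$

Suppose first that $Q\ge\ell$. By Lemma 4.3 and $B^2\ell^2MT=n\Phi$,
$$2\ell Z\le\frac{6B\ell^2MT}{6\Phi}+2\sqrt{3Qn\Phi}\le n+4n .$$
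Since $\Phi\ge B^2\ell^2$ and $\ell\ge12$, we also have $\ell BQ\le n$ and $2J=12\ell\Phi\le\Phi^2$. Then (4) gives $nH\le2BW\log\Phi+11n$, as required.

Suppose instead that $Q<\ell$. Then $n<\ell\Phi$, so $M\le n\Phi/\ell^2<\Phi^2$. In this case, declare every key of a good input ordinary, and guess write addresses from all $M$ cells. Lemma 4.4 then holds with $J=M$. The same calculation, now without exceptional keys, gives $nH\le BW\log M+5n\le2BW\log\Phi+5n$. ∎

***Semisort.*** A semisort only has to make equal keys contiguous. Thm. 4.1 also holds for semisort if the success probability is at least $2/3$ and every value in the support has probability at least $(2\ln n)/n$. This covers the race-free approach of [7].

Indeed, every value then occurs with probability at least $1-1/n$, and we add this requirement to the definition of a good input. If $v\in R_i\setminus\{x_i\}$, record $i$ must be adjacent in the output to the nonempty run of $v$. At most two records are adjacent to that run, so Lemma 4.5 holds. The rest of the proof is unchanged.

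### 4.2 The Analysis of TierSort

**Theorem 4.6.** *For $r\le n^{O(1)}$, TierSort is a stable, race-free sort with width at most 2, memory $O(n)$, and span $O(b\log n+\log^2n)$. On every input $x$, its work is $O(n+n\hat H(x)/\log b)$, both whp and in expectation.*

*Proof.* Equal keys enter the same tier, and every later move preserves their order. Step 4 arranges the runs by key. All writes are exclusive, and each table is complete before it is read. Thus the algorithm is correct, stable, and race-free for every seed.

The samples are known, so the trie is known, and each label depends on one key. The remaining operations are covered by the proof of Lemma 2.2, so the width is at most 2.

Each tier needs $O(\log_bn)$ passes of span $O(b+\log n)$. Reusing buffers between passes gives $O(n)$ memory. The work is $O(n+b\log^2n)=O(n)$, plus a constant for each pass of each record.

Let $f_v=n_v/n$. If $f_v<n^{-1/6}$, then $O(\log_bn)$ passes is already $O(\log_b(1/f_v))$. There are at most $n^{1/6}$ other keys. For each of them, a Chernoff bound gives $c_v\ge mf_v/2$ except with probability $e^{-n^{1/6}/8}$. In that case $v$ is heavy and $\rho(v)\le2/f_v$, so its records take at most $1+\log_b(2/f_v)$ passes.

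Summing over records proves the whp bound. The work is always $O(n\log n)$, so the bound also holds in expectation. ∎

**Theorem 4.7.** *Fix constants $c\ge1$ and $B\ge2$. Let $r\le n^c$ and $T\ge\log^3n$, and draw the keys independently from any $\mu$ on $[r]$. Among race-free sorting algorithms with width at most $B$, span at most $T$, and memory at most $nT^c$, the optimal expected work is*
$$\Theta(n+nH/\log T).$$
*The hidden constants depend only on $c$ and $B$.*

*Proof.* For the lower bound, the work is at most twice its expectation with probability at least $1/2$. Apply Thm. 4.1, where $\log\Phi=O(\log T)$. If $H\le22$, use $W\ge n$ instead.

For the upper bound, let $b$ be the largest power of two not exceeding $\min\{T,n\}^{1/3}$. The span of TierSort is $O(T^{2/3})$, which is at most $T$ for large $n$.

Given $X_i=v$, the count $n_v$ is distributed as $1+\mathrm{Bin}(n-1,\mu(v))$. Hence
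$$\mathbb E[n/n_v\mid X_i=v]=\frac{1-(1-\mu(v))^n}{\mu(v)}\le\min\{n,1/\mu(v)\}.$$
Jensen's inequality gives $\mathbb E\,\hat H(X)\le H$. The expected work is therefore $O(n+nH/\log\min\{T,n\})$. Since $H\le\log n$, this is $O(n+nH/\log T)$. ∎

### 4.3 The Analysis of DTSort

Throughout this section, $r=n^{\Theta(1)}$. The two corollaries concern the algorithms of Thm. 4.7: race-free, of constant width, and with memory $nT^{O(1)}$. Uniform keys in $[r]$ have $H=\Theta(\log r)$, which gives the first corollary.

**Corollary 4.8.** *In this class, on uniform keys, span $2^{O(\sqrt{\log r})}$ requires expected work $\Omega(n\sqrt{\log r})$. Expected work $O(n\sqrt{\log r})$ requires span $2^{\Omega(\sqrt{\log r})}$. Polylogarithmic span requires expected work $\Omega(n\log n/\log\log n)$.*

So DTSort is optimal in the class, up to constant factors in its work and in the exponent of its span. Giving up stability does not help.

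**Corollary 4.9.** *In this class, at span $2^{\Theta(\sqrt{\log r})}$, independent keys from $\mu$ can be sorted in linear expected work if and only if $H=O(\sqrt{\log r})$.*

The uniform distribution on $D$ values has $H=\log\min\{n,D\}$. A rounded exponential with rate $\lambda\le1$ has all probabilities at most $\lambda$ and Shannon entropy $\log(1/\lambda)+O(1)$. It therefore has $H=\log\min\{n,1/\lambda\}+O(1)$. Hence, within the class, the limits on $D$ and $1/\lambda$ in [6] can be raised to any constant power, and no further.

DTSort itself does not attain this improvement. Recall that its work is linear for $c'2^\gamma$ distinct keys.

**Theorem 4.10.** *There is a constant $C$ with the following property. Let $r=2^{\gamma^2}=n^{\Theta(1)}$, and draw the keys independently and uniformly from the $C2^\gamma$ largest values of $[r]$. Then, whp, DTSort [6, Alg. 2] has $\Omega(n\sqrt{\log r})$ work, while TierSort with $b=2^\gamma$ has $O(n)$ work and $\tilde O(2^\gamma)$ span.*

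*Proof.* Let $D=C2^\gamma=n^{o(1)}$. Whp, every key has at most $2n/D$ copies. For large $n$ we have $D\le2^{2\gamma}<n$, so all keys share their first $\gamma-2$ digits.

Consider a call on all $n$ records. It draws at most $c_02^\gamma\log n$ samples, for a constant $c_0$. A heavy key must occur at least $\ell$ times among them. For a fixed key, this has probability at most
$$\left(\frac{e\,c_02^\gamma\log n}{\ell}\cdot\frac2D\right)^{\ell}\le\left(\frac{2ec_0}{C}\right)^{\ell}\le n^{-2}$$
when $C\ge8ec_0$. If no key is heavy and the current digit is shared, all records enter one recursive call. A union bound over the $D$ keys and $\gamma-2$ levels shows that, whp, each of these levels processes all $n$ records.

The bound for TierSort follows from Thm. 4.6, since $\hat H\le\log D=O(\gamma)$. ∎

## 5 The Number of Collisions

Consider uniform keys in $[n]$, constant width, linear memory, and span $T=n^{o(1)}$ whp. By Thm. 4.1 and Markov's inequality, linear expected work requires $\Omega(n/(T\log^2n))$ colliding writes in expectation. Bucket sort run in batches shows that $O(n\log n/T)$ collisions suffice.

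**Theorem 5.1.** *Let $k\le n$ be powers of two. On the synchronous machine, a width-1 algorithm sorts independent uniform keys from $[n]$ with $O(n)$ memory, $O(n)$ expected work, $O(k\log n)$ span whp, and at most $n/k$ colliding writes in expectation.*

*Proof.* Keep one linked list for each key value. Insert the records in $k$ consecutive batches of size $n/k$. The threads of a batch are forked by a complete binary tree and run in lockstep.

In each round, an unfinished record $i$ copies $\mathrm{head}[x_i]$ to $\mathrm{next}[i]$, writes $i$ to $\mathrm{head}[x_i]$, and reads that cell again. It finishes if it reads $i$. For each value with unfinished records, exactly one record finishes per round.

A value with $q$ copies in a batch causes $q+(q-1)+\dots+2\le q(q-1)$ colliding writes. The expected sum of $q(q-1)$ over all values is at most $(n/k)^2/n$ per batch, or $n/k$ in total. Every failed attempt is a colliding write, so the expected work is $O(n)$.

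Finally, count the records in each list, take a prefix sum, and copy the lists to the output. Whp every value has $O(\log n)$ copies, which gives the span bound. Record $i$'s first write to a list head depends only on $x_i$ and makes $x_i$ known. Hence the width is 1. ∎

## 6 Conclusion

For polynomial key ranges, we determined the optimal expected work of race-free, constant-width integer sorting with span $T\ge\log^3n$ and memory $nT^{O(1)}$. It is $\Theta(n+nH/\log T)$ for every distribution of independent keys. DTSort attains this bound on uniform keys at its own span, and TierSort attains it for all these distributions and spans. An asymptotically better algorithm must allow many collisions, use much more memory, or base single decisions on many keys. The lower bound weakens in proportion to the width, and we have not determined the optimal work when the width grows with $n$.
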